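# SUBLOGARITHMIC INTERIOR POINT METHODS FOR CONVEX PROGRAMMING: CONVERGENCE AND COMPLEXITY

Claude

*Autonomous unpublished manuscript*

This paper strengthens Hamala's convergence theorem for quasibarrier methods. We consider convex programs with a strictly feasible point and a nonempty bounded optimal set, and replace the quasibarrier assumption on the kernel $\Gamma$ by the weaker condition $\xi\Gamma'(\xi)\to0$ as $\xi\downarrow0$. For strictly convex kernels this condition is necessary and sufficient for the constraint values to converge along the trajectory of every such program. It is also necessary and sufficient for a superlinear rate in the parameter.

We then make the theorem quantitative. For every $C^2$ kernel with $\Gamma''>0$ we bound the length of the trajectory, with an asymptotically exact constant. For regular kernels, data of self-concordant type and a start near the trajectory, one Newton step per parameter value suffices, and we determine the kernels for which the number of steps is polynomial. Some quasibarrier kernels are among them. Some barrier kernels combine the convergence properties of quasibarriers with the $O(\sqrt m\,L)$ bound of the logarithm.

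## 1 Introduction

We consider the *convex programming problem*

$$\operatorname{Min}\{f(x)\mid g_i(x)\ge0\quad(i=1,\dots,m)\}.\tag{1}$$

Let $K$ be its feasible set, $K^0$ the set where all $g_i>0$, $\hat K$ the optimal set and $\hat f$ the optimal value. Throughout, a "problem" is one that satisfies

(H) $f,-g_i$ are convex on $R^n$, $K^0\neq\emptyset$, and $\hat K$ is nonempty and bounded.

The sublevel sets of $f$ on $K$ are then compact. A parametric interior point method minimizes on $K^0$ the *transformation function*

$$T(x,r)=f(x)+rG(x),\qquad G(x)=\sum_{i=1}^m\Gamma[g_i(x)],\qquad r\downarrow0 .$$

Here $\Gamma$ is a *kernel*: a convex function on $(0,\infty)$ whose right derivative satisfies $\Gamma'(0+)=-\infty$ and $\Gamma'(\infty)=0$. In particular, $\Gamma$ is nonincreasing. With $\Gamma(0)=\Gamma(0+)$, a kernel has one of two properties:

(B) *barrier property*: $\Gamma(0)=+\infty$, as for $\xi^{-1}$ and $-\ln\xi$;

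(Q) *quasibarrier property*: $\Gamma(0)<+\infty$, as for $-\sqrt\xi$.

We write $x(r)$ for any minimum point of $T(\cdot,r)$ and call $s_i(r)=g_i(x(r))$ its *slacks*. Our starting point is the following result of Hamala ([10], Lemma 1 and Theorems 4, 6, 9, 11). Its barrier case goes back to Fiacco and McCormick [8].

**Theorem H.** For every kernel and every $r>0$ a minimum point $x(r)\in K^0$ exists. As $r\downarrow0$, the value $f(x(r))$ is nonincreasing and tends to $\hat f$, the value $G(x(r))$ is nondecreasing, and all limit points of $x(r)$ lie in $\hat K$. Under (Q), moreover, $f(x(r))-\hat f=o(r)$.

Our results are governed by the *weight* $\omega(\xi)=-\xi\Gamma'(\xi)$. We introduce the

(SL) *sublogarithmic property*: $\lim_{\xi\downarrow0}\omega(\xi)=0$.

Since $0\le\omega(\xi)\le\Gamma(0)-\Gamma(\xi)$, property (Q) implies (SL). The converse fails, as a kernel equal to $\sqrt{\ln(1/\xi)}$ near zero shows.

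Theorem H leaves three questions open.

*Question 1.* Which kernels give the rate $o(r)$, and for which does the whole trajectory converge?

*Question 2.* How long can the trajectory be?

*Question 3.* Can exact minimization be replaced by single Newton steps, and how many are needed?

We obtain the following answers.

Q1. Property (SL) gives the rate $o(r)$ and identifies the limit points. For strictly convex kernels it makes the slacks converge, and it is necessary both for this and for the rate (Theorems 1 and 3).

Q2. For every $C^2$ kernel with $\Gamma''>0$ we give asymptotically equal upper and lower bounds on the greatest length of the curve $(\ln s_i(r))_i$ (Theorem 5). Suppose that the slacks stay in $[e^{-L},e^L]$ while $r$ falls by a factor at most $e^L$. For the regular kernels of Section 3 and $m\ge3$, the greatest length then has the exact order $\sqrt m\,N(L)$ (Theorem 6), where

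$$N(L)=\sqrt{\frac{L\,V(L)}{w(L)}},\qquad V(L)=\Gamma(e^{-L})-\Gamma(e^{L}),\qquad w(L)=\min_{[e^{-L},e^L]}\omega .\tag{2}$$

Q3. For regular kernels, data of self-concordant type (for example quadratic) and a start near the trajectory, $O(\sqrt m\,N(L))$ Newton steps suffice (Theorem 10). On linear programs, methods that stay near the trajectory can need $N(L)/L^{O(1)}$ steps (Theorem 11).

In particular, a regular quasibarrier kernel can have $N(L)=O(L(\ln L)^{1/2+\varepsilon})$ for any given $\varepsilon>0$, but not for $\varepsilon=0$. A regular barrier kernel with (SL) can have $N(L)=O(L)$ (Section 6).

Convergence of the trajectory is known for general kernels in linear programming [4]. For the logarithm it is known under strict complementarity [12] or analyticity [13], and Cominetti [6] treats further kernels under restrictions on the data. Under (Q), the description of the limit points is the classical selection principle for finite perturbations; see [3], [11]. Ill-behaved trajectories are constructed in [5], [9]. Theorem 1 needs nothing beyond (H), although $G(x(r))$ may tend to infinity.

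The closest work on Question 3 is that of den Hertog, Roos and Terlaky [7], who obtained nonpolynomial upper bounds for the kernels $\xi^{-p}$. The polynomial theory of Nesterov and Nemirovski [14] concerns self-concordant barriers, and a kernel with (SL) is not self-concordant. The finite kernel of [2] serves as a proximity measure for the logarithmic trajectory and does not define a new one. We borrow the local Newton analysis from [14], the notion of length from [16], and the Cauchy–Schwarz estimate of length by the increment of $G$ from [15].

## 2 Convergence for Sublogarithmic Kernels

Let $I$ be the set of indices with $g_i\equiv0$ on $\hat K$, and let $J$ be its complement. The function $G_J=\sum_{i\in J}\Gamma\circ g_i$ is convex and continuous from $K$ to $(-\infty,+\infty]$. Averaging optimal points gives one at which $g_i>0$ for all $i\in J$. Hence $G_J$ has a finite minimum $\hat G_J$ on $\hat K$.

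**Definition.** A *centre* is a minimum point of $G_J$ on $\hat K$.

**Theorem 1** (Convergence). Let the kernel have property (SL). Then, as $r\downarrow0$:

(i) $f(x(r))-\hat f=o(r)$.

(ii) Every limit point of $x(r)$ is a centre.

(iii) If $\Gamma$ is strictly convex, $s(r)$ converges. If in addition $g=(g_1,\dots,g_m)$ is injective on $\hat K$, or $f$ and all $g_i$ are analytic on $R^n$, then $x(r)$ converges.

**Proof.** By Theorem H, $x(r)$ stays in a compact set as $r\downarrow0$ and its limit points are optimal. Hence

$$s_i(r)\to0\quad(i\in I),\qquad \liminf G_J(x(r))\ge\hat G_J.\tag{3}$$

Let $z$ be a centre, $0<\theta\le\frac12$, and $y=(1-\theta)z+\theta x(r)\in K^0$. Then

$$f(y)-\hat f\le\theta[f(x(r))-\hat f],\qquad g_i(y)\ge\max\{(1-\theta)g_i(z),\ \theta s_i(r)\}.$$

So the inequality $T(x(r),r)\le T(y,r)$ gives

$$\frac{f(x(r))-\hat f}{2r}+G_J(x(r))\le\sum_{i\in J}\Gamma[(1-\theta)g_i(z)]+\sum_{i\in I}\int_{\theta s_i(r)}^{s_i(r)}\omega(\xi)\frac{d\xi}{\xi}.$$

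Each integral is at most $\ln(1/\theta)\sup_{\xi\le s_i(r)}\omega(\xi)$, which tends to zero by (SL). Letting first $r\downarrow0$ and then $\theta\downarrow0$, we see that the upper limit of the left side is at most $\hat G_J$. Together with (3), this proves (i) and $G_J(x(r))\to\hat G_J$, hence (ii).

Let $\Gamma$ be strictly convex. Then $g$ is constant on the convex set of centres, since otherwise the midpoint of two centres would have a smaller value of $G_J$. Thus $s(r)$ converges. If $g$ is injective on $\hat K$, the centre is unique. It is also unique for analytic data, because a segment of centres would extend to a whole line in $\hat K$. Q.E.D.

**Remark.** One can always make $g$ injective by adding bounds $x_j+\text{const}\ge0$ that hold strictly on $\hat K$.

For the converse we construct problems whose trajectory passes through prescribed points. Recovering a convex function from compatible values and subgradients is a classical device ([17], Section 24).

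**Lemma 2.** Let $\Gamma$ be a strictly convex kernel, $d\ge1$ an integer and $0<\zeta<\zeta'$. Let $a_0>a_1>\cdots$ and $U_0>U_1>\cdots$ be positive sequences of the same finite or infinite length. Put

$$r_k=\frac{U_k}{|\Gamma'(a_k)|},\qquad E=[\Gamma'(\zeta')-\Gamma'(\zeta)](\zeta'-\zeta),$$

and suppose that for all consecutive indices

$$d\,(U_k-U_{k+1})(a_k-a_{k+1})\ge2r_kE.\tag{4}$$

Then some problem $\operatorname{Min}\{f(x)\mid x\ge0\}$ in $R^{d+2}$ has $x(r_k)=x^k$, where

$$x^k=(a_k,\dots,a_k,\zeta,\zeta')\ \ (k\text{ even}),\qquad x^k=(a_k,\dots,a_k,\zeta',\zeta)\ \ (k\text{ odd}).$$

If all $x^k$ lie in $[a,b]^{d+2}$ with $a>0$, we can arrange that $x(r)$ lies in this box for all $r\le r_0$.

**Proof.** The numbers $r_k$ decrease, so the vectors $u^k=-r_k(\Gamma'(x^k_i))_i$ are bounded. Put

$$\bar U_l=\tfrac12(U_l+U_{l+1}),\qquad f_0=0,\qquad f_{l+1}=f_l-d\,\bar U_l(a_l-a_{l+1}).$$

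For $j\ne k$,

$$f_j-f_k-d\,U_k(a_j-a_k)=d\sum_{l=\min(j,k)}^{\max(j,k)-1}|U_k-\bar U_l|\,(a_l-a_{l+1})\ge r_kE .$$

Here (4) was applied to the term $l=k$ if $j>k$, and to the term $l=k-1$ if $j<k$. The last two coordinates contribute either $0$ or $r_kE$ to $\langle u^k,x^j-x^k\rangle$. Hence $f_j\ge f_k+\langle u^k,x^j-x^k\rangle$ for all $j,k$. Consequently

$$\varphi(x)=\sup_k\{f_k+\langle u^k,x-x^k\rangle\}$$

is finite, convex and Lipschitz, and $u^k\in\partial\varphi(x^k)$. So $x^k$ minimizes $\varphi+r_kG$.

Let $P$ be a compact box containing all $x^k$, and put $f=\varphi+A\operatorname{dist}(\cdot,P)$. For large $A$ this function is coercive, so (H) holds. The points $x^k$ remain minimum points, and they are unique by strict convexity.

Finally, let $P=[a,b]^{d+2}$ with $a>0$. Take $A$ larger than the norms of all subgradients of $\varphi+rG$ on $P$ for $r\le r_0$. Projection onto $P$ then strictly decreases $T(\cdot,r)$ at every point of $K^0\setminus P$. Q.E.D.

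**Theorem 3.** For a strictly convex kernel the following are equivalent:

a) property (SL);

b) $f(x(r))-\hat f=o(r)$ for every problem;

c) $s(r)$ converges for every problem.

**Proof.** By Theorem 1, a) implies b) and c).

In the problem $\operatorname{Min}\{x\mid x\ge0\}$ we have $x(r)=\xi$ for $r=1/|\Gamma'(\xi)|$, and then $[f(x(r))-\hat f]/r=\omega(\xi)$. So b) implies a).

If a) fails, choose $c>0$ and numbers $a_k>0$ with $a_{k+1}\le a_k/2$ and $\omega(a_k)\ge c$. Take $d=1$ and $U_k=2^{-k}$. The left side of (4) is at least $U_ka_k/4\ge cr_k/4$. So (4) holds for $\zeta=1$ and $\zeta'$ close to $1$. Since $r_k\to0$, Lemma 2 gives a problem in $R^3$ for which c) fails. Q.E.D.

## 3 The Length of the Trajectory

From now on $\Gamma$ is of class $C^2$ with $\Gamma''>0$.

**Lemma 4.** Let $s=s(r)$. For every $y\in K$,

$$f(y)-f(x(r))+r\sum_i\Gamma'(s_i)[g_i(y)-s_i]\ge0.\tag{5}$$

In particular, $f(x(r))-\hat f\le r\sum_i\omega(s_i)$. If $r'\le r$ and $s'=s(r')$, then

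$$\sum_i[\Gamma'(s_i')-\Gamma'(s_i)](s_i'-s_i)\le\Big(\frac r{r'}-1\Big)\,[G(x(r'))-G(x(r))].\tag{6}$$

**Proof.** For $0\le\theta<1$, the value of $T(\cdot,r)$ at $(1-\theta)x(r)+\theta y$ is at most

$$(1-\theta)f(x(r))+\theta f(y)+r\sum_i\Gamma[(1-\theta)s_i+\theta g_i(y)].$$

This expression is therefore least at $\theta=0$, and differentiation gives (5). Taking $y\in\hat K$ gives the error bound.

Now add (5) for $(r,\,y=x(r'))$ and for $(r',\,y=x(r))$. This shows that the left side of (6) is at most $(r/r'-1)\sum_i\Gamma'(s_i)(s_i'-s_i)$. Convexity of $\Gamma$ gives (6). Q.E.D.

By (6) with $r'=r$, the vector $s(r)$ does not depend on the choice of $x(r)$.

**Definition.** An *arc* is a part $r_*\le r\le r_0$ of the trajectory. Its *duration* is $\ln(r_0/r_*)$. It *lies in* $[a,b]$ if all its slacks do. Its *length* is the Euclidean length of the curve $r\mapsto\ln s(r)=(\ln s_i(r))_i$.

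For affine constraints this is the length in the Hessian metric of the logarithmic barrier [16].

**Theorem 5** (Length). Let $0<a<b$ and

$$V=\Gamma(a)-\Gamma(b),\qquad\sigma=\min_{a\le\xi\le b}\xi^2\Gamma''(\xi),\qquad\Lambda=\ln\frac{\Gamma'(a)}{\Gamma'(b)} .$$

Let $\mathcal L$ be the supremum of the lengths of arcs that lie in $[a,b]$ and have duration at most $\tau$, over all problems with $m$ constraints. If $m\ge3$ and $\tau>\Lambda$, then

$$\sqrt{\frac{(m-2)(\tau-\Lambda)V}{\sigma}}\ \le\ \mathcal L\ \le\ \sqrt{\frac{m\,\tau V}{\sigma}} .$$

The upper bound holds for all $m$ and $\tau$.

**Proof. I.** For $\xi,\xi'\in[a,b]$,

$$[\Gamma'(\xi')-\Gamma'(\xi)](\xi'-\xi)\ge\sigma\frac{(\xi'-\xi)^2}{\xi\xi'}\ge\sigma\ln^2\frac{\xi'}{\xi}.$$

The total increment of $G$ along the arc is at most $mV$. For a partition $r_0>r_1>\dots>r_\nu=r_*$, inequality (6) and the Cauchy–Schwarz inequality give

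$$\sum_j\|\ln s(r_{j+1})-\ln s(r_j)\|\le\Big[\frac{mV}\sigma\sum_j\Big(\frac{r_j}{r_{j+1}}-1\Big)\Big]^{1/2}.$$

Refining the partition does not decrease the left side, and the last sum tends to the duration as the mesh tends to zero. This proves the upper bound.

**II.** Put $d=m-2$ and $\tau'=\tau-\Lambda$, and fix $c>0$ with $2\sigma c^2<d\tau'V$. For a large integer $\nu$ and $k=0,\dots,\nu$, define $a_k$ and $U_k$ by

$$\Gamma(a_k)=\Gamma(b)+kV/\nu,\qquad U_k=e^{-k\tau'/\nu}.$$

Choose $[\zeta,\zeta']\subset[a,b]$ with $\ln(\zeta'/\zeta)=c/\nu$, containing a point where $\xi^2\Gamma''(\xi)=\sigma$. As $\nu\to\infty$, uniformly in $k$,

$$\frac{(U_k-U_{k+1})(a_k-a_{k+1})}{r_k}=(1-e^{-\tau'/\nu})\,|\Gamma'(a_k)|\,(a_k-a_{k+1})\sim\frac{\tau'V}{\nu^2},\qquad E\sim\frac{\sigma c^2}{\nu^2}.$$

Thus (4) holds for large $\nu$. Lemma 2 gives an arc in $[a,b]$ of duration $\ln(r_0/r_\nu)=\tau'+\Lambda=\tau$. Its last two coordinates alone have length at least $\nu\cdot\sqrt2\,c/\nu=\sqrt2\,c$. Let $2\sigma c^2\uparrow d\tau'V$. Q.E.D.

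**Remark.** The ratio of the two bounds tends to $1$ as $m\to\infty$ and $\tau/\Lambda\to\infty$, uniformly over all these kernels.

**Definition.** A kernel is *regular* if it is of class $C^3$ with $\Gamma''>0$ and, for some $\kappa\ge1$,

$$\text{(R)}\qquad \kappa^{-1}\omega(\xi)\le\xi^2\Gamma''(\xi)\le\kappa\,\omega(\xi),\qquad|\xi\Gamma'''(\xi)|\le\kappa\,\Gamma''(\xi)\qquad(\xi>0).$$

An arc has *size* $L\ge1$ if it lies in $[e^{-L},e^L]$ and has duration at most $L$.

The logarithm and all power kernels are regular. Integrating (R) gives, for $t\ge1$,

$$t^{-\kappa}\le\frac{\Gamma'(t\xi)}{\Gamma'(\xi)}\le t^{-1/\kappa},\qquad t^{-\kappa}\le\frac{\omega(t\xi)}{\omega(\xi)}\le t^{\kappa}.\tag{7}$$

Since $V(L)=\int_{-L}^L\omega(e^l)\,dl$, we have $N(L)\ge\sqrt2L$. Below, $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the kernel.

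For regular kernels, the order of the greatest length is attained by oscillations of fixed amplitude.

**Theorem 6.** Let $\Gamma$ be regular, $m\ge3$ and $L\ge1$. Every arc of size $L$ has length at most $\sqrt{\kappa m}\,N(L)$. On some arc of size $L$, one slack passes at least $\sqrt m\,N(L)$ times between two values whose ratio is $1+c$.

**Proof.** The first claim follows from Theorem 5, since $\sigma\ge w(L)/\kappa$.

For the second, put $p=\lceil2\kappa+1\rceil$ and $\nu=\lceil4p\sqrt m\,N(L)\rceil\ge L$. Divide $[e^{-L},e^L]$ into $\nu$ intervals, on each of which $\Gamma$ changes by $V(L)/\nu$. At most $L/2$ of them have endpoint ratio greater than $e^4$. Let $a_0>a_1>\cdots$ be the right endpoints of the others. There are at least $\nu/2$ such points, and (7) gives

$$|\Gamma'(a_k)|(a_k-a_{k+1})\ge e^{-4\kappa}V(L)/\nu.$$

With $d=m-2$ and $U_k=e^{-kL/\nu}$, the left side of (4) is at least $c\,r_k\,mLV(L)/\nu^2$, and hence at least $c\,r_kw(L)$.

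Choose $[\zeta,\zeta']\subset[e^{-L},e^L]$ containing a point where $\omega=w(L)$, with $\zeta'/\zeta=1+\varepsilon\le2$. Then $E\le C\varepsilon^2w(L)$, so (4) holds for a small constant $\varepsilon$.

The arc given by Lemma 2 has duration at most $(2\kappa+1)L$, by (7). Cut it into $p$ arcs of size $L$. One of them contains at least $\nu/(2p)\ge2\sqrt m\,N(L)$ consecutive points $x^k$. Q.E.D.

The next lemma relates the size of an arc to the data of the problem.

**Lemma 7.** Let $\Gamma$ be regular, $y\in K^0$, $L\ge1$ and $r_0\ge e^{-L}$. Suppose that $m$, $r_0$, $f(y)-\hat f$, all $1/g_i(y)$, and all $s_i(r)$ with $r\le r_0$ are at most $e^L$. Then the arc $e^{-L}\le r\le r_0$ has size $CL$.

**Proof.** The duration is at most $2L$. By (5), $\sum_i|\Gamma'(s_i)|[g_i(y)-s_i]\le e^{2L}$ on the arc. A negative term has $s_i\in[e^{-L},e^L]$, so it is at least $-\omega(s_i)\ge-e^{CL}$. Hence $|\Gamma'(s_i)|\le e^{CL}$ whenever $s_i\le e^{-L}/2$. By (7), $s_i\ge e^{-CL}$. Q.E.D.

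For a fixed problem and fixed $r_0$, these assumptions hold for all large $L$.

## 4 One Newton Step per Parameter Value

Let $\Gamma$ be regular and let $f,g_i$ be of class $C^3$ on $K^0$. For $x\in K^0$ and $h\in R^n$ put

$$\alpha_i=\frac{Dg_i(x)[h]}{g_i(x)},\qquad\beta_i=-\frac{D^2g_i(x)[h,h]}{g_i(x)},\qquad\|h\|_x^2=\sum_i(\alpha_i^2+\beta_i).$$

We impose a compatibility condition of the kind used for the logarithmic barrier in [14]:

(D) There is $\chi\ge0$ such that $|D^3\varphi(x)[h,h,h]|\le\chi\,\|h\|_x\,D^2\varphi(x)[h,h]$ for all $x\in K^0$, all $h$, and $\varphi=f,-g_1,\dots,-g_m$.

Linear and convex quadratic data satisfy (D) with $\chi=0$.

We normalize the Hessian by the smallest current weight. Put

$$\Phi_r=\frac1rf+G,\qquad H=\nabla^2\Phi_r(x),\qquad\mu(x)=\min_i\omega[g_i(x)],\qquad|h|_{x,r}=\sqrt{h^THh/\mu(x)},$$

and let $M=2(3\kappa+\chi)\sqrt\kappa$.

**Lemma 8.** The matrix $H$ is positive definite. If $\rho=|h|_{x,r}\le1/M$, then $x+h\in K^0$. Moreover, each of $g_i$, $\mu$ and the quadratic form $H$ changes between $x$ and $x+h$ by a factor in $[e^{-M\rho},e^{M\rho}]$.

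**Proof.** Write $\omega_i=\omega(g_i)$ and $\sigma_i=g_i^2\Gamma''(g_i)$. The second and third derivatives of $\Gamma\circ g_i$ in the direction $h$ are

$$Q_i=\sigma_i\alpha_i^2+\omega_i\beta_i\qquad\text{and}\qquad g_i^3\Gamma'''(g_i)\alpha_i^3-3\sigma_i\alpha_i\beta_i+\Gamma'(g_i)D^3g_i[h,h,h].$$

By (R) and (D), the third derivative is at most $(3\kappa+\chi)\|h\|_xQ_i$ in absolute value. Also $Q_i\ge\mu(\alpha_i^2+\beta_i)/\kappa$, so $\|h\|_x\le\sqrt\kappa\,|h|_{x,r}$. Therefore

$$|D^3\Phi_r[h,h,h]|\le\tfrac12M\mu^{-1/2}(h^THh)^{3/2}.$$

For a symmetric trilinear form and a positive semidefinite $H$, such a bound extends to three different arguments with the same constant ([14], Appendix 1). Thus $|D^3\Phi_r[h,v,v]|\le\frac12M|h|_{x,r}\,v^THv$.

Move along $x+th$, $0\le t\le1$, as long as this point lies in $K^0$, and put $\rho(t)=|h|_{x+th,r}$. By these estimates and (7), each of the locally Lipschitz functions $\phi=g_i,\ \mu,\ v^THv$ satisfies $|\phi'|\le\frac12M\rho(t)\phi$ almost everywhere. Hence $|(\rho^2)'|\le M\rho^3$, which gives

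$$\rho(t)\le\frac{\rho(0)}{1-\frac12Mt\rho(0)}\le2\rho(0).$$

Integration gives the stated factors. In particular the $g_i$ stay away from zero, so the segment does not leave $K^0$.

Suppose $h^THh=0$ with $h\neq0$. Applying the above to all multiples of $h$ gives a line in $K^0$ on which $f$ is affine. Being bounded below, $f$ is constant there. This contradicts the compactness of its sublevel sets on $K$. Q.E.D.

Define

$$\lambda(x,r)=|H^{-1}\nabla\Phi_r(x)|_{x,r},\qquad\gamma(x,r)=|H^{-1}\nabla G(x)|_{x,r},\qquad\bar\gamma(r)=\gamma(x(r),r).$$

**Lemma 9.** Let $\lambda=\lambda(x,r)\le1/(3M)$ and $x^+=x-H^{-1}\nabla\Phi_r(x)$. Then

a) $x^+\in K^0$ and $\lambda(x^+,r)\le6M\lambda^2$;

b) $|x(r)-x|_{x,r}\le3\lambda$;

c) $\gamma(x,r)\le e\,[1+\bar\gamma(r)]$.

**Proof.** We measure gradients in the norm $(v^TH^{-1}v/\mu)^{1/2}$. By Lemma 8, this norm changes by a factor at most $e$ between $x$ and $x+h$ when $|h|_{x,r}\le1/M$.

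a) With $h=x^+-x$ we have $\nabla\Phi_r(x^+)=\int_0^1[\nabla^2\Phi_r(x+th)-H]h\,dt$. Its norm at $x$ is at most $(e^{M\lambda}-1)\lambda\le2M\lambda^2$, and $2e<6$.

b) We may assume $\lambda>0$. If $|h|_{x,r}=3\lambda$, then

$$\langle\nabla\Phi_r(x+h),h\rangle\ge\mu(x)(-3\lambda^2+9\lambda^2/e)>0.$$

By convexity, the minimum point lies inside this ellipsoid.

c) With $h=x(r)-x$ we have $\nabla G(x(r))-\nabla G(x)=Ah$, where $0\preceq A\preceq eH$. The norm of this difference at $x$ is at most $e|h|_{x,r}\le e$. The norm of $\nabla G(x(r))$ at $x$ is at most $e\bar\gamma(r)$. Q.E.D.

Put $\delta=1/(54M)$. The *algorithm* starts from $x^0\in K^0$ and $r_0>0$ with $\lambda(x^0,r_0)\le\delta$, and repeats two steps.

Step 1. Put $\theta_k=\delta/[1+\gamma(x^k,r_k)]$ and $r_{k+1}=r_k/(1+\theta_k)$.

Step 2. Obtain $x^{k+1}$ from $x^k$ by one full Newton step for $T(\cdot,r_{k+1})$.

**Theorem 10** (Newton iterates). Let $\Gamma$ be regular and let (H) and (D) hold. With constants depending only on $\kappa$ and $\chi$, the algorithm has the following properties.

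(i) $x^k\in K^0$, $r_k\downarrow0$, $\frac12\le g_i(x^k)/s_i(r_k)\le2$, and $f(x^k)-\hat f\le Cr_k\sum_i\omega[s_i(r_k)]$.

(ii) If the arc $r_*\le r\le r_0$ has size $L$, then $r_k<r_*$ after at most $C\sqrt m\,N(L)$ iterations.

(iii) If (SL) holds and no optimal solution lies in $K^0$, then all conclusions of Theorem 1 hold with $x^k,r_k,g(x^k)$ in place of $x(r),r,s(r)$.

**Proof. I.** Suppose $\lambda(x^k,r_k)\le\delta$, and let $r=r_k/(1+\theta)$ with $0\le\theta\le\theta_k$. Then

$$\nabla\Phi_r=(1+\theta)\nabla\Phi_{r_k}-\theta\nabla G,\qquad\nabla^2\Phi_{r_k}\preceq\nabla^2\Phi_r\preceq2\nabla^2\Phi_{r_k}.$$

Hence $\lambda(x^k,r)\le3\delta$, and Lemma 9a gives $\lambda(x^{k+1},r_{k+1})\le54M\delta^2=\delta$. So the algorithm is well defined.

**II.** For the same values of $r$, Lemma 9c gives $\gamma(x^k,r_k)\le\sqrt2\,\gamma(x^k,r)\le4[1+\bar\gamma(r)]$. Since $\theta_k\le2\ln(1+\theta_k)$, we obtain

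$$\delta=\theta_k[1+\gamma(x^k,r_k)]\le10\int_{r_{k+1}}^{r_k}[1+\bar\gamma(r)]\frac{dr}r.\tag{8}$$

By the implicit function theorem, $x(r)$ is of class $C^1$ and $rHx'(r)=-\nabla G$. Thus $\bar\gamma$ is continuous, and (8) forces $r_k\downarrow0$. Moreover,

$$-r\frac d{dr}G(x(r))=\mu(x(r))\,\bar\gamma(r)^2 .$$

On an arc of size $L$ this gives $\int\bar\gamma^2\,dr/r\le mV(L)/w(L)$. By the Cauchy–Schwarz inequality, $\int\bar\gamma\,dr/r\le\sqrt m\,N(L)$. So by (8), at most $10\delta^{-1}[L+\sqrt m\,N(L)]$ indices $k$ have $r_{k+1}\ge r_*$. This proves (ii).

**III.** Let $h=x(r_k)-x^k$, and evaluate $\mu,\omega_i,\alpha_i$ at $x^k$. By Lemma 9b, $|h|_{x^k,r_k}\le3\delta$. Lemma 8 then gives the comparison of slacks in (i). Further,

$$|\langle\nabla\Phi_{r_k}(x^k),h\rangle|\le3\delta^2\mu\le\mu,\qquad\sum_i\omega_i\alpha_i^2\le9\kappa\delta^2\mu\le\mu .\tag{9}$$

Since $\nabla f=r_k(\nabla\Phi_{r_k}-\nabla G)$ and $\langle\nabla G,h\rangle=-\sum_i\omega_i\alpha_i$,

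$$f(x^k)-f(x(r_k))\le-\langle\nabla f(x^k),h\rangle\le2r_k\Big(\mu\sum_i\omega_i\Big)^{1/2}.\tag{10}$$

With Lemma 4 and (7), this completes (i).

**IV.** Under the assumptions of (iii) we have $I\ne\emptyset$, so $\mu(x^k)\to0$. The slacks lie in a bounded interval $(0,b]$, on which $\omega$ is bounded. Hence (10) and Theorem 1 give $f(x^k)-\hat f=o(r_k)$.

By (R), $\Gamma''$ has a positive lower bound $c_0$ on $(0,b]$. Then (5), convexity and (9) give

$$\tfrac12c_0\|g(x^k)-s(r_k)\|^2\le\Phi_{r_k}(x^k)-\Phi_{r_k}(x(r_k))\le\mu(x^k)\to0 .$$

So $g(x^k)$ tends to the common slack vector of the centres. The sequence $x^k$ is bounded, and its limit points are optimal and have this slack vector. They are therefore centres, and $x^k$ converges whenever the centre is unique. Q.E.D.

## 5 A Lower Bound for Linear Programming

The objective functions of Lemma 2 are nonsmooth and may have a long description. We now show that the factor $N(L)$ is also needed, up to a power of $L$, for small linear programs and steps of any length.

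The *wide neighbourhood* of an arc of size $L$ is the set of $z\in K$ such that $g(z)\le L\,s(r)$ componentwise for some $r$ on the arc.

**Theorem 11.** Let $\Gamma$ be regular and $L$ sufficiently large. There is a linear program with at most $CL$ variables and constraints, whose coefficients are rationals of at most $CL$ bits, and an arc of size $L$ with the following property. Every polygonal line joining the ends of the arc within its wide neighbourhood has at least $N(L)/L^C$ segments.

**Proof. I.** *The program.* Let $\eta$ be the power of two in $(\frac12L^{-3},L^{-3}]$. Let $\Xi$ be the set of powers of two with $|\ln\xi|\le L-C_1\ln(1/\eta)$, where $C_1=C_1(\kappa)$ is fixed in part II. Let $\xi_0$ maximize $\omega$ on $\Xi$, and put $W=\omega(\xi_0)/\min_\Xi\omega$.

Every point of $[e^{-L},e^L]$ is within a factor $L^C$ of $\Xi$. So (2) and (7) give $N(L)\le L^C\sqrt W$ and $W\le e^{2\kappa L}$.

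Put $A_k=3^{-\kappa-3}\eta^24^{-k}$. Let $n$ be the largest $k\ge1$ with $A_k\ge1/W$, or $n=0$ if there is none. Then

$$n\le CL,\qquad2^n\ge N(L)/L^C.\tag{11}$$

For $1\le k\le n$, move through $\Xi$ from $\xi_0$ towards a minimum point of $\omega$ on $\Xi$. Let $\xi_k$ be the first point with $\omega\le A_k\omega(\xi_0)$. By (7),

$$2^{-\kappa}A_k\le\omega(\xi_k)/\omega(\xi_0)\le A_k.\tag{12}$$

The variables are $y_0,\dots,y_n$. With $q=2-\eta$, put

$$\pi_0=2+y_0,\qquad\pi_k^\pm=1\pm qy_{k-1}-y_k\quad(1\le k\le n).$$

The program is

$$\operatorname{Min}\Big\{2y_0-\sum_{k=1}^n4^{-k}y_k\ \Big|\ g_0=\xi_0\pi_0\ge0,\quad g_k^\pm=\xi_k\pi_k^\pm/\eta\ge0\Big\}.$$

The origin is strictly feasible. Up to a constant, the objective is a positive combination of all the forms $\pi$, and these forms determine $y$. So (H) holds. The coefficients have $O(L)$ bits.

**II.** *The trajectory.* At a point of the trajectory put

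$$v_0=r\xi_0|\Gamma'(g_0)|,\qquad v_k^\pm=r\xi_k|\Gamma'(g_k^\pm)|/\eta,\qquad v_k=v_k^++v_k^-,\qquad v_{n+1}=0.$$

The equation $\nabla_yT=0$ gives $|v_0-2|\le qv_1$ and $|v_k-4^{-k}|\le qv_{k+1}$. By downward induction,

$$\tfrac12\eta\,4^{-k}\le v_k\le2\cdot4^{-k}\quad(1\le k\le n),\qquad1\le v_0\le3 .\tag{13}$$

Thus $\pi_0\to0$ as $r\downarrow0$, and $\pi_0\to\infty$ as $r\to\infty$. The trajectory is continuous by Section 4. So it has an arc on which $y_0$ goes from $1$ to $-1$ and stays in $[-1,1]$. On this arc, (7) and (13) give $1\le r\omega(\xi_0)\le3^{\kappa+1}$. In particular its duration is at most $(\kappa+1)\ln3$.

If both $\pi_k^\pm\ge\eta$ at a point of the arc, then (12) gives $v_k\le2r\omega(\xi_k)/\eta\le\frac29\eta4^{-k}$, contrary to (13). Hence

$$0<1-q|y_{k-1}|-y_k<\eta.\tag{14}$$

By induction $|y_k|\le1$, so $g_k^\pm\le4\xi_k/\eta$. On the other hand, (12) and (13) give

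$$\frac{\Gamma'(g_k^\pm)}{\Gamma'(\xi_k)}=\frac{\eta\,v_k^\pm}{r\omega(\xi_k)}\le\frac{2^{\kappa+1}3^{\kappa+3}}{\eta}.$$

By (7), every slack is therefore within a factor $\eta^{-C_1}$ of its $\xi_k$, for a constant $C_1$ depending only on $\kappa$. So the arc has size $L$.

**III.** *Counting segments.* Let $z(t)$ be a polygonal line as in the theorem. Put $F(u)=1-2|u|$ and $\rho=L^{-2}$. By (14) and the definition of the neighbourhood, $0\le1-q|z_{k-1}|-z_k\le L\eta$. Consequently

$$|z_k-F(z_{k-1})|\le\rho\qquad\text{whenever }|z_{k-1}|\le2.\tag{15}$$

Call an interval of $t$ a *$k$-crossing of $u$* if $z_k$ maps its ends to $u-\rho$ and $u+\rho$, in either order, and its interior strictly between these values.

There are $2^n$ sequences $u_0,\dots,u_n$ in $(-1,1)$ with $u_k=F(u_{k-1})$ and $u_n=0$. For $k<n$, the term $u_k$ is equidistributed over the odd multiples of $2^{k-n}$ in $(-1,1)$. Call a sequence *good* if $|u_0|\le1-\rho$ and $|u_k|\ge\rho$ for all $k<n$. Each of these $n+1$ conditions excludes a fraction at most $2\rho$ of the sequences. By (11), at least $2^{n-1}$ sequences are good when $L$ is large.

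For a good sequence we choose intervals $P_0\supset\dots\supset P_n$, where $P_k$ is a $k$-crossing of $u_k$. The interval $P_0$ exists because $z_0$ goes from $1$ to $-1$. The map $F$ is affine with slope $\pm2$ on $[u_{k-1}-\rho,u_{k-1}+\rho]$. So by (15), $z_k\ge u_k+\rho$ at one end of $P_{k-1}$ and $z_k\le u_k-\rho$ at the other. This gives $P_k$.

Take two different good sequences, and let $k$ be the last index at which they differ. Then $u_k'=-u_k$ and $|u_k|\ge\rho$. So $P_k$ and $P_k'$ have disjoint interiors, and the same holds for $P_n$ and $P_n'$.

Choose a zero of $z_n$ inside each $P_n$. Between any two of these zeros, $|z_n|$ takes the value $\rho$, so no two lie on the same segment. There are thus at least $2^{n-1}$ segments, and (11) completes the proof. Q.E.D.

**Remark.** The constraints are of Klee–Minty type. Iterates of $F$ with weights $4^{-k}$ also occur in the approximation of a parabola in [19]. The exponential lower bounds for the logarithmic trajectory in [18] and [1] use exponentially many constraints and exponentially long coefficients, respectively. The program above has $L^{O(1)}$ bits in total.

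## 6 The Relation between Barrier and Quasibarrier Kernels

**Corollary 12.** For a regular kernel, $N(L)$ is polynomially bounded if and only if, for some $p>0$,

$$(2+|\ln\xi|)^{-p}\le\omega(\xi)\le(2+|\ln\xi|)^{p}\qquad(\xi>0).\tag{16}$$

If (16) holds, the bound of Theorem 10 is polynomial in $m$ and $L$. If it fails, no polynomial bounds the number of segments needed to follow arcs of linear programs in the sense of Theorem 11.

**Proof.** Let $\bar w(L)$ be the maximum of $\omega$ on $[e^{-L},e^L]$. By (7), $c\,\bar w(L)\le V(L)\le2L\bar w(L)$. So $N$ is polynomially bounded exactly when $\bar w/w$ is. Since $w\le\omega(1)\le\bar w$, this is equivalent to (16). Now apply Theorems 10 and 11. Q.E.D.

**Corollary 13.** No regular quasibarrier kernel has $N(L)=O(L\sqrt{\ln L})$.

**Proof.** Under (Q),

$$\int_1^\infty\frac{L\,dL}{N(L)^2}\le\frac1{V(1)}\int_1^\infty\omega(e^{-L})\,dL=\frac{\Gamma(0)-\Gamma(e^{-1})}{V(1)}<\infty,$$

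whereas $\int_2^\infty dL/(L\ln L)$ diverges. Q.E.D.

**Examples.** Let $\psi>0$ be smooth on $R$, with $|\psi'|\le\psi/2$ and $\psi''/\psi$ bounded. Put $\Gamma(\xi)=-\int_0^{\ln\xi}\psi(l)\,dl$. At $l=\ln\xi$ we have

$$\omega=\psi,\qquad\xi^2\Gamma''=\psi-\psi',\qquad\xi^3\Gamma'''=-2\psi+3\psi'-\psi''.$$

So $\Gamma$ is a regular kernel. The four middle rows below are of this form. The last column follows from (2). We write $t=\sqrt{100+l^2}$ and take $0<\varepsilon\le1$.

| Kernel | Type | (SL) | Order of $N(L)$ |
|---|---|---|---|
| $\Gamma_1=\xi^{-1}$ | (B) | no | $\sqrt L\,e^{L}$ |
| $\Gamma_2=-\ln\xi$ | (B) | no | $L$ |
| $\Gamma_3$: $\psi=(4+l^2)^{-1/4}$ | (B) | yes | $L$ |
| $\Gamma_4$: $\psi=t^{-1}(\ln t)^{-1-2\varepsilon}$ | (Q) | yes | $L(\ln L)^{1/2+\varepsilon}$ |
| $\Gamma_5=-\arctan(\frac12\ln\xi)$ | (Q) | yes | $L^{3/2}$ |
| $\Gamma_6=-\sqrt\xi$ | (Q) | yes | $\sqrt L\,e^{L/2}$ |

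The kernels $\Gamma_3,\Gamma_4,\Gamma_5$ have bounded weight. Under the assumptions of Lemma 7 and Theorem 10, they therefore reach the accuracy $O(me^{-L})$ in $O(\sqrt m\,N(L))$ Newton steps.

Thus $\Gamma_4$ and $\Gamma_5$ are fixed quasibarrier kernels with a polynomial number of Newton steps, and $\Gamma_4$ shows that the exponent $\frac12$ in Corollary 13 is sharp. The kernel $\Gamma_3$ has the same bound $O(\sqrt m\,L)$ as the logarithm. It also gives the rate $o(r)$ and convergent slacks on every problem satisfying (H), and by Theorem 3 the logarithm has neither property.
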